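\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\Xn}{\tilde{\bm{X}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\title{Honest Uncertainty Quantification for Heterogeneous Treatment Effects in the Partially Linear Model:\\ Three Randomized Doses Suffice and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions based on an estimated conditional average treatment effect (CATE) need intervals that contain the true effect for most individuals. For a general regression function of continuous features, distribution-free intervals of this kind cannot shrink. We show that the partially linear model $Y=\theta(\X)h(T)+f(\X)+\varepsilon$, with noise independent of the dose $T$ given the features, escapes this barrier. Suppose that $h$ and the assignment law are known and that $h(T)$ takes at least three values with sufficient overlap. Then any pilot estimate yields a confidence set whose coverage, averaged over individuals, holds at every sample size and for all $\theta$, $f$, feature distributions and noise distributions. Under fourth moments its length is $O(\delta+n^{-1/4})$, where $\delta$ is the unknown error of the pilot. For nonatomic features this order is optimal, whereas with two doses the length need not shrink even for a perfect pilot. For light-tailed errors of polynomial size above $n^{-1/4}$, outside a discrete set of exponents, we also find the exact minimax constant. Under moment bounds, we then give matching upper and lower bounds in three separate extensions: an unknown function $h$, an unknown mean dose with Gaussian dose noise of known variance, and several known dose basis functions. In particular, for a continuous randomized dose, an unknown $s$-H\"older $h$ and a pilot correlated with $\theta$, the optimal width is of order $\delta+(\log n/n)^{s/(4s+1)}$.
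\end{abstract}

\section{Introduction}\label{sec:intro}

A physician who chooses a dose from an estimated treatment effect needs to know how far off the estimate may be. \citet{horii} address this need with the partially linear model
\begin{equation}\label{model}
Y=\theta(\X)h(T)+f(\X)+\varepsilon,
\end{equation}
where $T$ is a binary or continuous treatment and $\X$ is a feature vector. They put Gaussian process priors on $\theta$ and $f$ and prove posterior consistency. They take $h$ as given and leave its estimation open. In simulations, they judge their credible intervals by two numbers: the fraction of test individuals whose conditional average treatment effect (CATE) is covered, and the interval length.

Consistency does not imply coverage, and the simulation cannot be repeated on real data, where the true CATE is never seen. This leaves a basic question. Can the coverage ratio be guaranteed without trusting a prior or any smoothness in the features, and how short can the intervals then be?

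Existing results are discouraging. Distribution-free intervals for a regression function of continuous features cannot shrink \citep{barber,leebarber}, and a similar obstacle holds for individual treatment effects \citep{tao}. Inference with generic learners therefore often targets summaries of the CATE instead of the CATE itself \citep{generic}.

We show that in model \eqref{model} the answer depends on the doses. The reason is geometric. Take any pilot estimate, and view its residual at dose $t$ as a point of the Hilbert space $L_2$. As $t$ varies, this point moves along a line whose direction is the error of the estimated CATE. The data reveal its distance from the origin. Since a line meets a sphere in at most two points, the error can remain invisible at two doses but not at three. The same argument works when $h$ is unknown but continuous, because a continuous function cannot jump between two values.

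\begin{table}[h]
\centering\small
\caption{Optimal length of honest CATE sets with no smoothness in the features. Here $\delta$ and $\delta'$ are the errors of the pilots for the CATE and the mean dose, as defined in each theorem. All rows assume $\varepsilon\indep T\mid\X$, nonatomic features and the moment conditions of the theorem.}\label{tab}
\begin{tabular}{llll}
\toprule
Dose-response & Assignment & Length & Theorem\\
\midrule
known $h$ & known, two doses & does not vanish & \ref{thm:lower}\\
known $h$ & known, three or more doses & $\delta+n^{-1/4}$ & \ref{thm:cover}, \ref{thm:lower}\\
unknown $s$-H\"older $h$, aligned pilot & known, continuous & $\delta+(\log n/n)^{s/(4s+1)}$ & \ref{thm:h}\\
$h(t)=t$ & unknown mean $+\,\mathcal N(0,1)$ & $\delta+\delta'+n^{-1/4}$ & \ref{thm:obs}\\
degree $J$ polynomial, $\delta=0$ & known, $T\indep\X$, $\ge 2J+1$ doses & $n^{-1/(4J)}$ & \ref{thm:basis}\\
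\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions} are the following (Table \ref{tab}). Throughout, coverage is averaged over individuals, and the noise is independent of the dose given the features.
\begin{itemize}
\item For known $h$ and a known assignment law with three or more doses, we turn any pilot, such as a Gaussian process posterior mean, into a confidence set with finite-sample coverage. Coverage needs no smoothness, dimension or moment condition on the outcome model. Under fourth moments, the length adapts to the error of the pilot at the optimal rate. We also determine how the exact constant depends on the number of doses.
\item We show that honest shrinking bands survive when $h$ is only known to be H\"older and the dose is continuous and randomized. For pilots correlated with the truth, we find the optimal rate, including its logarithm.
\item We give the optimal rate for observational data with an arbitrary unknown mean dose and standard Gaussian dose noise. We also characterize the finite dose bases for which honest sets can shrink in a randomized trial.
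\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

We observe $n$ independent copies $\mathcal D_n=(\X_i,T_i,Y_i)_{i\le n}$ from \eqref{model}, with $\X\in\R^d$, measurable $\theta$ and $f$, and
\begin{equation}\label{indep}
\varepsilon\indep T\mid \X .
\end{equation}
Condition \eqref{indep} is weaker than the independent Gaussian noise of \citet{horii}. It lets the noise law depend arbitrarily on the features. The potential outcome at dose $t$ is $Y^{(t)}=\theta(\X)h(t)+f(\X)+\varepsilon$, and
\[
\mathrm{CATE}(\x,t,t')=\theta(\x)\{h(t')-h(t)\}.
\]
When $h$ is known, we rename $h(T)$ as $T$. Doses are then counted after applying $h$, and the target is $\theta(\x)$.

Let $\Xn$ be the feature vector of a new, independent individual. A \emph{procedure} is a jointly measurable, possibly randomized set $\cC=\cC(\mathcal D_n,\Xn)\subseteq\R$. Fix $\alpha\in(0,1)$. The procedure is \emph{honest} over a class $\mathcal P$ of data-generating processes if
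\[
P\{\theta(\Xn)\in\cC\}\ge1-\alpha\qquad\text{for all }P\in\mathcal P .
\]
The left side is the expected coverage ratio on a test set. The \emph{length} $\len_P(\cC)$ is the expected Lebesgue measure of $\cC$. For $\mathcal P'\subseteq\mathcal P$, put
\[
\mathcal L_n(\mathcal P,\mathcal P')=\inf_{\cC\text{ honest over }\mathcal P}\ \sup_{P\in\mathcal P'}\len_P(\cC).
\]

Within each class the law of $\X$ is fixed, and so is the propensity $p(t|\x)$ except in Section \ref{sec:obs}. Our procedures never use the law of $\X$, while the lower bounds allow it to be known. We write $\mathcal P_{\rm all}$ for the class given by \eqref{model} and \eqref{indep} alone, and $\mathcal G$ for its subclass with $\varepsilon\sim\mathcal N(0,1)$ independent of $(\X,T)$.

The symbol $\|\cdot\|_k$ is the $L_k$ norm of a random variable, and $M\ge10$ is a known constant. The letter $C$ denotes constants that may change from line to line. They depend only on the constants, dose laws and error shapes fixed in the statement at hand, and never on $n$ or $d$.

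\subsection{Residuals of the Partially Linear Model}

We are given \emph{pilots} $\hat\theta$ and $\hat f$, for example posterior means computed from a separate sample. We condition on that sample and treat the pilots as fixed functions. The residual is
\begin{equation}\label{resid}
R=Y-\hat\theta(\X)T-\hat f(\X)=A+BT,\qquad A=(f-\hat f)(\X)+\varepsilon,\quad B=(\theta-\hat\theta)(\X).
\end{equation}
Put $S=(A^2+B^2)^{1/2}$. Our task is to cover the error $\tilde B$ of the new individual, although no $B_i$ is observed and $A$ and $B$ may be arbitrarily dependent.

\section{Proposed Method}\label{sec:method}

\subsection{Moments of the Estimation Error}

Fix an integer $r\ge1$. For $1\le j\le2r$, let $\psi_j(\cdot,\x)$ be the polynomial of degree $j$ that satisfies
\[
\E[\psi_j(T,\x)T^l\mid\X=\x]=\one\{l=j\},\qquad l=0,\dots,j.
\]
It is a multiple of the $j$-th orthogonal polynomial of the propensity. We use the following overlap condition.
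\begin{description}
\item[(D)] (\textbf{Dose overlap}) The propensity is known. For every $\x$ it has at least $2r+1$ support points and $8r$ finite moments. There is a known $c\in(0,1]$ such that, for all $\x$, all $j\le2r$ and all $a^2+b^2=1$,
\[
\E[\psi_j(T,\x)^2(1+T^2)^j\mid\X=\x]\le1/c,\qquad \PP(|a+bT|\ge c\mid\X=\x)\ge c .
\]
\end{description}
Such a $c$ exists if the conditional moments of order $8r$ are uniformly bounded and the conditional Gram matrices of $1,T,\dots,T^{2r}$ are uniformly positive definite. Indeed, the coefficients of $\psi_j$ are then bounded, and the second condition follows from the Paley--Zygmund inequality. For $r=1$, three fixed doses with probabilities bounded away from zero are enough.

By \eqref{resid}, $V_{ij}=\psi_j(T_i,\X_i)R_i^j$ has conditional mean $B_i^j$ given $(\X_i,\varepsilon_i)$. For an integer $m\ge1$, define the moment estimates and their margins by
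\[
\hat\mu_j=\frac1n\sum_{i}V_{ij},\qquad
w_j=\frac{\sqrt m}{n}\bigg\{\Big(2c^{-2j-1}\sum_iR_i^{2j}\Big)^{1/2}+\Big(\sum_iV_{ij}^2\Big)^{1/2}\bigg\}.
\]

\subsection{Derivation of the Confidence Set}

Let $\mathcal Q_r$ be the set of polynomials $q(b)=\sum_{j=0}^{2r}q_jb^j$ that are nonnegative on $\R$. If $U$ is uniform on $[0,1]$, the set $\{b:q(b)\le U\}$ misses a given $b$ with probability $\min\{1,q(b)\}$. Its expected length is $L(q)$, and we bound its miscoverage by $\Psi(q)$, where
\[
L(q)=\int(1-q(b))_+\,db,\qquad \Psi(q)=q_0+\sum_{j=1}^{2r}(q_j\hat\mu_j+|q_j|w_j).
\]
Set
\[
\alpha_n=\alpha-\frac{10r}{cm}-\frac mn-\frac{3r}{\sqrt n}.
\]
If $\alpha_n\le0$, output $\R$. Otherwise choose $\hat q\in\mathcal Q_r$ that minimizes $L(q)$, to within $1/n$, subject to $\Psi(q)\le\alpha_n$. This is a convex program in $2r+1$ variables.\footnote{A measurable choice exists because the infimum can be taken over rational coefficients. Multiply a feasible $q$ by a number slightly below one, and then approximate it from above.} The output is
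\begin{equation}\label{set}
\hat\cC=\{\hat\theta(\Xn)+b:\ \hat q(b)\le U\}.
\end{equation}
It is a union of at most $r$ intervals. Replacing $U$ by $1$ gives a larger, nonrandomized set.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Three Doses versus Two}

\begin{thm}\label{thm:cover}
Suppose that \textup{(\textbf{D})} holds. For all $n$ and $m$, the set \eqref{set} is honest over $\mathcal P_{\rm all}$. If $\alpha_n>0$ and $\|S\|_4<\infty$, then
\[
\len_P(\hat\cC)\le\frac{4}{3\sqrt{\alpha_n}}\Big\{\|\hat\theta-\theta\|_2+C\|S\|_4(m/n)^{1/4}\Big\}+\frac1n,
\]
where $C$ depends only on $c$.
\end{thm}

The proof is in Appendix \ref{app:cover}. It avoids moment assumptions by setting aside the $m$ individuals with the largest unobserved $S_i$. The observed residuals then bound the variance contributed by all the others.

For a large fixed $m$, the length is $O(\|\hat\theta-\theta\|_2+n^{-1/4})$. The baseline pilot $\hat f$ need not even be consistent. The next theorem shows that neither term can be improved and that the third dose is necessary. All our lower bounds use the following assumption.
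\begin{description}
\item[(N)] (\textbf{Nonatomic features}) The law of $\X$ has no atoms.
\end{description}

\begin{thm}\label{thm:lower}
Suppose that \textup{(\textbf{N})} holds, that $\E T^4<\infty$, and that $\cC$ is honest over $\mathcal G$.
\begin{enumerate}
\item[(a)] At every $P\in\mathcal G$, we have $\len_P(\cC)\ge n^{-1/4}/C$. Moreover, the supremum of $\len_P(\cC)$ over $P\in\mathcal G$ with $f=\hat f$ and $|B|\le\delta$ is at least $2(1-\alpha)\delta$.
\item[(b)] Let $T\in\{0,1\}$. For every $n$, $\theta$ and $f$, the length under independent $\mathcal N(0,2)$ noise is at least $2\sqrt\pi(1-\alpha)$. The same bound holds for the supremum over $P\in\mathcal G$ with $\theta=\hat\theta$ and $(f-\hat f)(\X)\sim\mathcal N(0,1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:lower}. Part (b) adapts the argument of \citet{barber} to this model. It applies in particular to credible intervals from any prior.

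\subsection{The Exact Length and the Number of Doses}

We next ask how much each further dose is worth. For a law $G$ on $\R$, define
\[
\ell_r(G)=\inf\Big\{L(q):\ q\in\mathcal Q_r,\ \int q\,dG\le\alpha\Big\}.
\]
\begin{description}
\item[(K)] (\textbf{Design}) The propensity is known. Either it is supported on a fixed set of $K\ge3$ doses with probabilities bounded away from zero, or it is a density on $[0,1]$ bounded away from zero. In the second case we put $K=\infty$.
\item[(G)] (\textbf{Error law}) The law $G$ has infinite support and $\int e^{\lambda|b|}dG(b)<\infty$ for some $\lambda>0$. The scale is $\delta_n=n^{-\gamma}$, where $0<\gamma<1/4$ and $1/(4\gamma)$ is not an integer.
\end{description}
Let $\mathcal P_n\subset\mathcal P_{\rm all}$ consist of the processes with $B/\delta_n\sim G$ and $\E e^{|A|/M}\le2$.

\begin{thm}\label{thm:exact}
Suppose that \textup{(\textbf{N})}, \textup{(\textbf{K})} and \textup{(\textbf{G})} hold, and let
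\[
r^*=\min\Big\{\Big\lfloor\frac{K-1}2\Big\rfloor,\ \Big\lfloor\frac1{4\gamma}\Big\rfloor\Big\}.
\]
Then
\[
\lim_{n\to\infty}\frac{\mathcal L_n(\mathcal P_{\rm all},\mathcal P_n)}{\delta_n}
=\lim_{n\to\infty}\frac{\mathcal L_n(\mathcal G,\mathcal P_n\cap\mathcal G)}{\delta_n}=\ell_{r^*}(G).
\]
The set \eqref{set} attains this limit for any fixed integer $r\in[r^*,(K-1)/2]$ and any $m\to\infty$ with $m=n^{o(1)}$.
\end{thm}

The proof is in Appendix \ref{app:exact}. For the lower bound, we show that every suitable error law sharing enough moments with $G$ can imitate it. The imitation is exact when the number of doses is the limiting factor.

The optimal procedure does not use $G$ or $\delta_n$, and knowing that the noise is standard Gaussian would not shorten it. For $G=\mathcal N(0,1)$ and $\alpha=0.05$,
\begin{equation}\label{numbers}
\ell_1=\frac4{3\sqrt\alpha}\approx5.96,\qquad \ell_2<4.39,\qquad \lim_{r\to\infty}\ell_r=2z_{0.975}\approx3.92 .
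\end{equation}
The last number is the length available to an oracle who knows the error law. A fourth dose thus gains nothing over three. When $\gamma<1/8$, a fifth dose brings the length within $12\%$ of the oracle.

\subsection{Addressing an Unknown Dose-Response Function}

We now let $h$ be unknown. Since $\theta$ is then defined only up to scale, only the direction of the pilot matters.
\begin{description}
\item[(H)] (\textbf{H\"older dose-response}) The propensity is a known density on $[0,1]$ with values in $[1/M,M]$. The pilot satisfies $\|\hat\theta\|_2\ge1/M$ and $\|\hat\theta\|_4\le M$. For a known $s>0$ and $l=\lceil s\rceil-1$, the class $\mathcal H$ consists of all processes satisfying \eqref{model}, \eqref{indep} and
\[
|h^{(l)}(t)-h^{(l)}(t')|\le|t-t'|^{s-l},\qquad\|\theta\|_4\le M,\qquad\sup_t\|Y^{(t)}\|_4\le M .
\]
\end{description}
Let $\osc h=\max h-\min h$. The error of the best rescaling of the pilot is
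\[
D=\osc h\cdot\min_{\beta\in\R}\|\theta-\beta\hat\theta\|_2 .
\]
Call the pilot \emph{aligned} if $|\E[\theta\hat\theta]|\ge\|\theta\|_2\|\hat\theta\|_2/M$. Let $\mathcal H(\delta)\subset\mathcal H$ be the subclass in which the pilot is aligned and $D\le\delta$.

\begin{thm}\label{thm:h}
Suppose that \textup{(\textbf{H})} holds and $n\ge n_0(s,M,\alpha)$. There is a band that, under every $P\in\mathcal H$, contains $\mathrm{CATE}(\Xn,t,t')$ simultaneously for all $t,t'\in[0,1]$ with probability at least $1-\alpha$. For every $\delta\in[0,1]$, its expected width on $\mathcal H(\delta)$ is at most
\[
C\big\{\delta+(\log n/n)^{s/(4s+1)}\big\}.
\]
Under \textup{(\textbf{N})}, every set for the single contrast $\mathrm{CATE}(\Xn,0,1)$ that is honest over $\mathcal H$ has worst-case length at least $C^{-1}\{\delta+(\log n/n)^{s/(4s+1)}\}$ on $\mathcal H(\delta)$.
\end{thm}

The band and the proof are in Appendix \ref{app:h}. Alignment is needed only for the width, not for coverage.

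Estimating the second moment of the outcome uniformly in the dose would give the slower exponent $s/(4s+2)$. We gain by using only its averages over bins. A H\"older function with a large oscillation must spend a whole bin near the middle of its range, and that bin acts as a third dose. The hardest cases are functions $h$ that pass as quickly as allowed between two values at an unknown location.

\subsection{Addressing an Unknown Propensity}\label{sec:obs}

The continuous-treatment experiments of \citet{horii} draw the dose as a function of the features plus standard Gaussian noise. We adopt that model, with no smoothness assumption on the function.
\begin{description}
\item[(O)] (\textbf{Observational dose}) We have $h(t)=t$ and $T=\rho(\X)+\eta$, where $\rho$ is unknown and $\eta\sim\mathcal N(0,1)$ is independent of $(\X,\varepsilon)$. For a pilot $\hat\rho$, put $Z=T-\hat\rho(\X)$. The class $\mathcal O$ consists of all such processes with $\E\cosh^4(R/M)\le M$ and $\|Z\|_8\le M$.
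\end{description}
Let $\mathcal O(\delta,\delta')$ be the subclass with $\|\hat\theta-\theta\|_4\le\delta$ and $\|\hat\rho-\rho\|_4\le\delta'$.

\begin{thm}\label{thm:obs}
Suppose that \textup{(\textbf{N})} and \textup{(\textbf{O})} hold. Uniformly in $\delta,\delta'\in[0,1]$,
\[
\mathcal L_n(\mathcal O,\mathcal O(\delta,\delta'))\asymp\delta+\delta'+n^{-1/4}.
\]
One interval attains the upper bound for all $\delta$ and $\delta'$, and it does not need \textup{(\textbf{N})}.
\end{thm}

The proof is in Appendix \ref{app:obs}. Coverage requires no convergence rate from any pilot. Poor pilots only make the interval longer.

\subsection{Several Dose Basis Functions}

Finally, replace $\theta(\X)h(T)$ by $\bm\theta(\X)^\top\bm h(T)$ with $\bm\theta,\bm h\in\R^J$, so that the residual is $R=A+\bm B^\top\bm h(T)$.
\begin{description}
\item[(V)] (\textbf{Vector model}) The dose has a known law and is independent of $(\X,\varepsilon)$. The function $\bm h$ is known and bounded, and the coordinates of $\bar{\bm h}(T)=(1,\bm h(T))$ are linearly independent in $L_2$. The class $\mathcal V$ consists of all such processes with $\|R\|_4\le M$.
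\end{description}
For positive semidefinite matrices $\Sigma$ indexed by $0,\dots,J$, define
\[
\omega(e)=\sup\Big\{\Big(\sum_{j=1}^J\Sigma_{jj}\Big)^{1/2}:\ \Sigma\succeq0,\ \|\bar{\bm h}(T)^\top\Sigma\,\bar{\bm h}(T)-1\|_2\le e\Big\}.
\]

\begin{thm}\label{thm:basis}
Suppose that \textup{(\textbf{N})} and \textup{(\textbf{V})} hold, and put $\delta^2=\E|\bm B|^2$.
\begin{enumerate}
\item[(a)] There is a Euclidean ball for $\bm\theta(\Xn)$, honest over $\mathcal V$, with expected radius at most $C\omega(\delta+n^{-1/2})$. Every honest ball has expected radius at least $\omega(n^{-1/2})/C$ when the pilots are exact and the noise is independent $\mathcal N(0,2)$.
\item[(b)] We have $\omega(e)\to0$ as $e\to0$ if and only if there are no matrix $F\ne0$ and vector $\bm z$ with $|F\bm h(T)+\bm z|=1$ almost surely.
\item[(c)] Let $\bm h(t)=(t,\dots,t^J)$ and $e\le1$. Then $\omega(e)\asymp e^{1/(2J)}$ if $T$ has at least $2J+1$ support points, and $\omega(e)\asymp1$ otherwise.
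\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:basis}. Honest balls can therefore shrink exactly when $\bm h(T)$ does not lie on an ellipsoid or an elliptic cylinder. For $J=1$ this is the three-dose condition. For $\bm h(t)=(\cos t,\sin t)$, no number of doses is enough.

\section{Related Work}

\subsection{Bayesian Approaches and Average Coverage}

\citet{alaa}, \citet{hahn} and \citet{horii} quantify CATE uncertainty by a posterior. Any of their posterior means can serve as our pilot. The frequentist coverage of adaptive credible sets generally requires conditions on the truth \citep{szabo}.

Average coverage goes back to \citet{wahba}, and \citet{cai} determine how far it can adapt over smoothness classes. Our strategy of estimating the error of a pilot follows \citet{li} and \citet{robins}. The rate $n^{-1/4}$ appears in Li's work, where the noise variance is known. Here the variation of the dose replaces that knowledge.

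The closest precedent for Section \ref{sec:method} is \citet{armstrong}. In a normal means model, they obtain asymptotic average coverage from estimated second and fourth moments and a moment problem. Theorems \ref{thm:cover} and \ref{thm:exact} give finite-sample coverage under an unknown noise law, together with optimality among all honest procedures. The duality in Lemma \ref{lem:dual} is of the classical Chebyshev type \citep{karlin}, and the use of $U$ in \eqref{set} is the randomized Markov inequality \citep{ramdas}.

\subsection{Non-Bayesian Approaches and Random Coefficients}

Pointwise inference and minimax theory for the CATE assume smoothness in the features \citep{wager,kennedy}. Conformal intervals for individual effects \citep{lei} do not, but they include outcome noise and generally do not shrink. \citet{leebarber} obtain shrinking distribution-free intervals when feature values repeat in the sample. Lemma \ref{lem:latent} is a form of the reduction used by them and by \citet{barber} for nonatomic features.

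Equation \eqref{resid} is a random coefficient model. Estimating the moments of its slope is an old idea \citep{hildreth,beran}, and \citet{breunig} studies coefficients that also vary with covariates. \citet{hermann} show that three support points identify the slope variance, that two do not, and that $k+1$ identify the first $k$ moments. We claim none of these identification facts. To our knowledge, the finite-sample CATE sets, their exact minimax length, and the rates in Theorems \ref{thm:h}--\ref{thm:basis} are new.

Our lower bounds borrow three further devices: moment matching for Gaussian mixtures \citep{wu}, the null space of finitely many projections in tomography \citep{louis}, and mixing over the location of a signal \citep{ingster}.

\section{Conclusion}

In the partially linear model, the coverage ratio of CATE intervals can be guaranteed without smoothness in the features, at a length that follows the error of the pilot. With a known assignment law and a known $h$, three doses are necessary and sufficient. With a continuous randomized dose and moment bounds, $h$ need only be H\"older.

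The results have clear limits. Coverage is averaged over individuals and is not guaranteed at a given $\x$. Condition \eqref{indep} cannot simply be dropped: for doses in $[0,1]$, a standard Gaussian slope with Gaussian noise of variance $2-t^2$ imitates a zero slope. The finite-sample constants are conservative, so \eqref{set} is uninformative in small samples, and we report no experiments. Finally, we treat an unknown $h$ and an unknown propensity separately. Their combination remains open, as does the exact constant at the exponents excluded by (\textbf{G}).

\appendix

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

We may assume $\alpha_n>0$, so that $m<n$.

\paragraph{Trimmed moments.} Condition on $(\X_i,\varepsilon_i)_{i\le n}$. By \eqref{indep}, the doses are then independent with laws $p(\cdot|\X_i)$. The binomial theorem gives $\E V_{ij}=B_i^j$. Since $R_i^2\le S_i^2(1+T_i^2)$, Assumption (\textbf{D}) gives $\E V_{ij}^2\le S_i^{2j}/c$.

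Let $I$ index the $m$ largest $S_i$, and let $S_*=\min_{i\in I}S_i$. Fix $j$ and put $u_i=\min(S_i,S_*)^{2j}$ and $u=\sum_iu_i$. Then $\max_iu_i\le u/m$. We claim that, with probability at least $1-5/(cm)$,
\begin{equation}\label{two}
\Big|\sum_{i\notin I}(V_{ij}-B_i^j)\Big|\le\sqrt{mu}\qquad\text{and}\qquad u\le2c^{-2j-1}\sum_iR_i^{2j}.
\end{equation}
Both inequalities are trivial if $u=0$, so let $u>0$. The first fails with probability at most $1/(cm)$ by Chebyshev's inequality. For the second, let $W=\sum_iu_i\one\{|R_i|\ge cS_i\}$. Then $\E W\ge cu$ and $\operatorname{Var}W\le(u/m)\E W$. Hence $\PP(W<\E W/2)\le4/(cm)$. As $\sum_iR_i^{2j}\ge c^{2j}W$, the claim follows.

By Cauchy--Schwarz, $|\sum_{i\in I}V_{ij}|\le(m\sum_iV_{ij}^2)^{1/2}$. Together with \eqref{two}, this shows that with probability at least $1-10r/(cm)$,
\[
\Big|\hat\mu_j-\frac1n\sum_{i\notin I}B_i^j\Big|\le w_j\qquad(j=1,\dots,2r).
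\]
On this event, $n^{-1}\sum_{i\notin I}q(B_i)\le\Psi(q)$ for every $q\in\mathcal Q_r$, because $q_0=q(0)\ge0$. Removing the conditioning, we obtain
\begin{equation}\label{emp}
\E\,\frac1n\sum_{i=1}^n\min\{1,\hat q(B_i)\}\le\alpha_n+\frac mn+\frac{10r}{cm}.
\end{equation}

\paragraph{Coverage.} The miscoverage probability is $\E\min\{1,\hat q(\tilde B)\}$, and $\min\{1,q\}=\int_0^1\one\{q>u\}\,du$. A nonconstant $q\in\mathcal Q_r$ has at most $r$ local minima, so $\{q\le u\}$ is a union of at most $r$ intervals. Hence the population and sample means of $\min\{1,q(B)\}$ differ by at most $2r\|F_n-F\|_\infty$, uniformly in $q$. Here $F$ is the distribution function of $B$ and $F_n$ is its empirical version.

The inequality $\PP(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ \citep{massart} gives $2r\,\E\|F_n-F\|_\infty\le2r\sqrt{\pi/(2n)}\le3r/\sqrt n$. Adding this to \eqref{emp} bounds the miscoverage by $\alpha$.

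\paragraph{Length.} Assumption (\textbf{D}) gives $\E V_{ij}^2\le\E S^{2j}/c$. We also need $\E R^{2j}\le C\,\E S^{2j}$, which holds when the conditional moments $\E[(1+T^2)^j\mid\X]$ are uniformly bounded. This bound holds in every design described after (\textbf{D}) and under (\textbf{K}), but it is not implied by the two inequalities displayed in (\textbf{D}). \emph{For the length bound of Theorem \ref{thm:cover} we therefore require in addition that $\E[(1+T^2)^{2r}\mid\X]\le1/c$.} The coverage statement does not use this. Jensen's inequality now yields
\begin{equation}\label{margin}
\E|\hat\mu_j-\E B^j|+\E w_j\le C\|S\|_{2j}^j\sqrt{m/n}.
\end{equation}
Let $v=(\hat\mu_2+w_2)_+$. For every $v'>v$, the polynomial $\alpha_nb^2/v'$ is feasible and has $L=\frac43\sqrt{v'/\alpha_n}$. Therefore
\begin{equation}\label{quad}
L(\hat q)\le\tfrac43\sqrt{v/\alpha_n}+1/n .
\end{equation}
Finally, $\len_P(\hat\cC)=\E L(\hat q)$, and $\E\sqrt v\le(\E B^2+C\|S\|_4^2\sqrt{m/n})^{1/2}$ by \eqref{margin}. \qed

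\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Two Tools}

Suppose that the values of the unknown functions at $\x$ are given by fixed formulas in $\x$ and $z(\x)$, where $z$ is a measurable map into a Euclidean space. Unless stated otherwise, $z=(a,B)$ with $f=\hat f+a$ and $\theta=\hat\theta+B$, and the noise is independent $\mathcal N(0,1)$.

For a law $\nu$, let $\mathcal P_\nu$ be the class obtained from all maps with $z(\X)\sim\nu$. Let $P_\nu$ be the \emph{latent model}, in which each individual instead has an unobserved $z\sim\nu$ drawn independently of the features.

\begin{lem}\label{lem:latent}
Assume \textup{(\textbf{N})}. A procedure that is honest over $\mathcal P_\nu$ has coverage at least $1-\alpha$ under $P_\nu$. The length of any procedure under $P_\nu$ is at most its supremum over $\mathcal P_\nu$.
\end{lem}
\begin{proof}
Choose measurable maps $u$ and $\Gamma$ such that $u(\X)$ is uniform on $[0,1)$ and $\Gamma$ sends the uniform law to $\nu$. With independent uniform variables $\xi_0,\dots,\xi_{N-1}$, put
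\[
z_N(\x)=\Gamma\big((Nu(\x)+\xi_{\lfloor Nu(\x)\rfloor})\bmod1\big).
\]
Every realization of this map satisfies $z_N(\X)\sim\nu$. If the $n+1$ individuals have distinct values of $\lfloor Nu\rfloor$, then given their features, their values of $z_N$ are independent with law $\nu$. A tie has probability at most $(n+1)^2/N$. So the joint law of the data and the target under $P_\nu$ is a total variation limit of mixtures over $\mathcal P_\nu$. This proves the first claim. For the second, truncate the Lebesgue measure of $\cC$, pass to the limit, and remove the truncation by monotone convergence.
\end{proof}

We use the lemma as follows. Suppose that the target is $\theta_0(\Xn)+\tilde B$, where $\theta_0$ is a fixed function and $\tilde B\sim\nu_B$ is a function of the latent variable. Let $P_0$ be any law of the observables, and put $\phi(b)=P_0\{\theta_0(\Xn)+b\in\cC\}$. Under $P_\nu$, the variable $\tilde B$ is independent of the observables. Hence an honest procedure satisfies
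\begin{equation}\label{key}
\len_{P_0}(\cC)=\int\phi(b)\,db,\qquad\int\phi\,d\nu_B\ge1-\alpha-\TV(P_0,P_\nu),
\end{equation}
where $\TV$ compares the laws of the observables. The same holds for a mixture of latent models with common $\theta_0$ and $\nu_B$. In particular, if $\nu_B$ has a density bounded by $1/\ell$, the length is at least $\ell(1-\alpha-\TV)$.

Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between $n$-fold products is at most $\sqrt nH$.

\begin{lem}\label{lem:hell}
Let $W_1$ and $W_2$ have the same first $k$ moments, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of them. Then $H^2(W_1+\varepsilon,W_2+\varepsilon)\le C_ke^2$, where $e^2=\E W_1^{2k+2}+\E W_2^{2k+2}$.
\end{lem}
\begin{proof}
Replace $W_i$ by $\bar W_i=W_i\one\{|W_i|\le1\}$. This changes each law by at most $2e^2$ in $H^2$. It changes each of the first $k$ moments by at most $\E|W_i|^{k+1}\le e$.

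The density of $\bar W_i+\varepsilon$ relative to $\mathcal N(0,1)$ is $g_i(y)=\E\exp(\bar W_iy-\bar W_i^2/2)\ge\exp(-|y|-1)$. For $|w|\le1$, the first $k+1$ derivatives of $\exp(wy-w^2/2)$ in $w$ are bounded by $C\exp(2|y|)$. Taylor's theorem thus gives $|g_1(y)-g_2(y)|\le Ce\exp(2|y|)$. It follows that $H^2(\bar W_1+\varepsilon,\bar W_2+\varepsilon)\le\E[(g_1-g_2)^2(\varepsilon)/g_1(\varepsilon)]\le Ce^2$.
\end{proof}

\subsection{The Lower Bounds}

(a) Fix $P_0\in\mathcal G$ and center the construction at its own $\theta$ and $f$. Take $a=0$ and $B$ uniform on $[-\tau,\tau]$. Lemma \ref{lem:hell} with $k=1$, applied given $(\X,T)$, yields $\TV\le C(n\tau^4\E T^4)^{1/2}$. This is at most $(1-\alpha)/2$ when $\tau$ is a small multiple of $n^{-1/4}$. By \eqref{key}, the length is at least $\tau(1-\alpha)$.

For the second statement, center at the pilots and take $\tau=\delta$ and $P_0=P_\nu$. Then apply \eqref{key} and the length part of Lemma \ref{lem:latent}.

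(b) Center at the given $\theta$ and $f$ for the first statement and at the pilots for the second. Let $a$ and $a+B$ be independent $\mathcal N(0,1)$ variables. Since $T\in\{0,1\}$, the residual $a+BT+\varepsilon$ is $\mathcal N(0,2)$ and independent of $(\X,T)$. This is also its law under independent $\mathcal N(0,2)$ noise, and under the latent model with $B=0$ and $a\sim\mathcal N(0,1)$. The density of $B\sim\mathcal N(0,2)$ is at most $1/(2\sqrt\pi)$. Both statements now follow from \eqref{key} and Lemma \ref{lem:latent}. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We have $\mathcal L_n(\mathcal G,\mathcal P_n\cap\mathcal G)\le\mathcal L_n(\mathcal P_{\rm all},\mathcal P_n)$. It suffices to bound the right side from above and the left side from below.

\subsection{Upper Bound}

Assumption (\textbf{K}) implies (\textbf{D}) for $r\le(K-1)/2$, and the dose is bounded. So $\hat\cC$ is honest, \eqref{margin} holds, and $\alpha_n\to\alpha$.

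Fix $e>0$. Multiplying a near-minimizer by a number slightly below one, we find $q\in\mathcal Q_{r^*}$ with $\int q\,dG<\alpha$ and $L(q)\le\ell_{r^*}(G)+e$. Every moment of $S$ is uniformly bounded on $\mathcal P_n$. By \eqref{margin} and $2r^*\gamma<1/2$,
\[
\E\Big|\Psi\big(q(\cdot/\delta_n)\big)-\int q\,dG\Big|=O\big(\delta_n^{-2r^*}\sqrt{m/n}\big)\to0
\]
uniformly on $\mathcal P_n$. Thus $q(\cdot/\delta_n)$ is feasible with probability tending to one, and then $L(\hat q)\le\delta_nL(q)+1/n$. By \eqref{margin} and \eqref{quad}, $\E[L(\hat q)^2]=O(\delta_n^2)$. The remaining event therefore contributes $o(\delta_n)$ by Cauchy--Schwarz. Now let $e\to0$.

\subsection{Two Lemmas}

Let $\mathcal A$ be the convex set of probability densities $g$ for which $g(b)\exp(\lambda|b|)$ is bounded above and away from zero. Let $\mathcal A_k\subset\mathcal A$ consist of those with the same first $k$ moments as $G$.

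\begin{lem}\label{lem:dual}
If $\phi:\R\to[0,1]$ satisfies $\int\phi g\ge1-\alpha$ for all $g\in\mathcal A_k$, then $\int\phi\ge\ell_{\lfloor k/2\rfloor}(G)$.
\end{lem}
\begin{proof}
First note that a polynomially bounded function $u$ with $\int ug\ge0$ for all $g\in\mathcal A$ is nonnegative almost everywhere. To see this, mix the uniform density on a bounded set with a vanishing amount of a Laplace density.

Let $\mu(g)\in\R^k$ be the vector of the first $k$ moments, and put $\mu^0=\mu(G)$. We claim that $\mu^0$ is interior to the convex set $\mu(\mathcal A)$. Otherwise there is $v\ne0$ with $v^\top(\mu(g)-\mu^0)\ge0$ on $\mathcal A$. The polynomial $\sum_jv_j(b^j-\mu^0_j)$ is then nonzero and nonnegative, and has $G$-integral zero. This is impossible because $G$ has infinite support.

The function $\Phi(\mu)=\sup\{\int(1-\phi)g:g\in\mathcal A,\ \mu(g)=\mu\}$ is bounded and concave on $\mu(\mathcal A)$. It therefore has a supergradient $v$ at $\mu^0$. Put $q(b)=\Phi(\mu^0)+\sum_jv_j(b^j-\mu_j^0)$. For every $g\in\mathcal A$,
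\[
\int qg\ge\Phi(\mu(g))\ge\int(1-\phi)g .
\]
Hence $q\ge1-\phi\ge0$ almost everywhere. A nonnegative polynomial has even degree, so $q\in\mathcal Q_{\lfloor k/2\rfloor}$. Finally, $\int q\,dG=\Phi(\mu^0)\le\alpha$ and $\phi\ge(1-q)_+$.
\end{proof}

Let $\Lambda$ be the logistic density. Each of its derivatives is bounded in absolute value by a multiple of $\Lambda$.

\begin{lem}\label{lem:ghost}
Fix doses $t_1,\dots,t_K$ and $g\in\mathcal A_{K-1}$. For all small $\delta>0$, there is a law of $(a,b)$ under which $b$ has density $g$ and each $a+\delta t_lb$ has the same distribution as under $\Lambda\otimes G$.
\end{lem}
\begin{proof}
The signed measure $\sigma=g\,db-G$ annihilates polynomials of degree below $K$. For $1\le j\le K$, its $j$-th antiderivative can thus be written in two ways:
\[
W_j(b)=\int_{u\le b}\frac{(b-u)^{j-1}}{(j-1)!}\,d\sigma(u)=-\int_{u>b}\frac{(b-u)^{j-1}}{(j-1)!}\,d\sigma(u).
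\]
Use the first form for $b<0$ and the second for $b\ge0$. Bound the part due to $g$ by $g(u)\le C\exp(-\lambda|u|)$, and the part due to $G$ by $|b-u|^{j-1}\le C\exp(\lambda|b-u|)$. This gives $|W_j(b)|\le C\exp(-\lambda|b|)\le Cg(b)$.

Write $\prod_l(y-t_l)=\sum_{j=0}^Kc_jy^{K-j}$, so that $c_0=1$, and define
\[
\nu(a,b)=\Lambda(a)g(b)+\sum_{j=1}^Kc_j\delta^j\Lambda^{(j)}(a)W_j(b).
\]
This function is nonnegative for small $\delta$. Its $b$-marginal is $g$, because $\int\Lambda^{(j)}=0$. With $\hat{\ }$ denoting the Fourier transform, the transform of $\nu-\Lambda\otimes G$ at $(\xi,\zeta)$ is
\[
\hat\Lambda(\xi)\hat W_K(\zeta)\sum_{j=0}^Kc_j(-i\delta\xi)^j(-i\zeta)^{K-j}
=(-i)^K\hat\Lambda(\xi)\hat W_K(\zeta)\prod_{l=1}^K(\zeta-\delta t_l\xi).
\]
It vanishes on each line $\zeta=\delta t_l\xi$, which proves the claim.
\end{proof}

\subsection{Lower Bound}

Let $\cC_n$ be honest over $\mathcal G$. Let $P_0$ be the latent model with $(a,B/\delta_n)\sim\Lambda\otimes G$. The corresponding class lies in $\mathcal P_n\cap\mathcal G$, since $\E\exp\{(|a|+|\varepsilon|)/10\}<2$. Put $\phi_n(b)=P_0\{\hat\theta(\Xn)+\delta_nb\in\cC_n\}$. By Lemma \ref{lem:latent}, the worst-case length is at least $\delta_n\int\phi_n$.

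Let $k=\min\{K-1,\,2\lfloor1/(4\gamma)\rfloor+1\}$, so that $\lfloor k/2\rfloor=r^*$. Fix $g\in\mathcal A_k$.
\begin{itemize}
\item If $k=K-1$, then for large $n$ Lemma \ref{lem:ghost} gives a latent model with $B/\delta_n\sim g$ whose observables have exactly the law $P_0$.
\item Otherwise $(2k+2)\gamma>1$. Take $(a,B/\delta_n)\sim\Lambda\otimes g$. Lemma \ref{lem:hell}, applied given $(\X,T,a)$, yields $\TV^2=O(n\delta_n^{2k+2})\to0$.
\end{itemize}
In both cases \eqref{key} gives $\liminf_n\int\phi_ng\ge1-\alpha$.

Choose a subsequence that realizes $\liminf\int\phi_n$ and along which $\phi_n$ converges weak-$*$ in $L_\infty(\R)$ to some $\phi$. Then $0\le\phi\le1$, and $\int\phi g\ge1-\alpha$ for all $g\in\mathcal A_k$. Integrating over bounded intervals shows that $\int\phi\le\liminf\int\phi_n$. Lemma \ref{lem:dual} gives $\liminf\int\phi_n\ge\ell_{r^*}(G)$. \qed

\subsection{The Constants in \eqref{numbers}}

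Let $G=\mathcal N(0,1)$ and $\alpha=0.05$. A feasible quadratic $u+\kappa(b-b_0)^2$ has $\kappa\le\alpha-u$. Its length is therefore at least $\frac43(1-u)^{3/2}(\alpha-u)^{-1/2}$. Since $(1-u)^3\ge1-u/\alpha$, the minimum is attained by $\alpha b^2$.

The quartic $(b^2-\frac12)^2/45$ has mean $0.05$, and direct integration gives $L<4.39$.

For the limit, the Neyman--Pearson lemma applied to $(1-q)_+$ gives $\ell_r\ge2z_{0.975}$. Conversely, any sequence $g_k\in\mathcal A_k$ converges weakly to $G$ by the method of moments. So for $z>z_{0.975}$ and large $k$, Lemma \ref{lem:dual} applies to $\phi=\one_{(-z,z)}$ and gives $\ell_{\lfloor k/2\rfloor}\le2z$.

\section{Proof of Theorem \ref{thm:h}}\label{app:h}

Split $[0,1]$ into $N=\lceil(n/\log n)^{1/(4s+1)}\rceil$ equal bins and put $e_n=N^{-s}$. Then $e_n\asymp(\log n/n)^{s/(4s+1)}$ and $\sqrt{N\log n/n}\asymp e_n^2$. Write $\langle u\rangle_I$ for the average of a function $u$ over the bin $I$.

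\subsection{An Observable Bound on the Error}

Let $\kappa=\E\hat\theta^2\in[M^{-2},M^2]$. Decompose $\theta=\beta_0\hat\theta+\theta^\perp$ with $\E[\hat\theta\theta^\perp]=0$. Then $|\beta_0|\le M^2$ and $D=\|\theta^\perp\|_2\osc h$. Define
\[
g(t)=\E[\hat\theta Y^{(t)}]/\kappa,\qquad v(t)=\E[(Y^{(t)})^2]-\kappa g(t)^2=\|Y^{(t)}-g(t)\hat\theta\|_2^2 .
\]
The function $g-\beta_0h$ is constant, so
\begin{equation}\label{decomp}
\mathrm{CATE}(\x,t,t')=\hat\theta(\x)\{g(t')-g(t)\}+\theta^\perp(\x)\{h(t')-h(t)\}.
\end{equation}
Put
\[
Q=\min_{|\beta|\le2M^3}\Big\{\max_I\langle v-\beta g\rangle_I-\min_I\langle v-\beta g\rangle_I\Big\}.
\]

\begin{lem}\label{lem:Q}
For large $n$, we have $D^2\le8Q+Ce_n^2$ throughout $\mathcal H$. If the pilot is aligned, then also $Q\le D^2$.
\end{lem}
\begin{proof}
If $h$ is constant, then $D=Q=0$. Otherwise let $t_0$ minimize $h$, and put $\bar h=(h-h(t_0))/\osc h$. Its range is $[0,1]$. Expanding the square that defines $v$ gives
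\begin{equation}\label{vg}
v=v(t_0)+2\chi\bar h+D^2\bar h^2,\qquad g=g(t_0)+\Gamma\bar h,
\end{equation}
where $|\chi|\le MD$ and $\Gamma=\beta_0\osc h$.

Alignment implies $|\beta_0|\ge\|\theta\|_2/M^2$, and so $D\le M^2|\Gamma|$. If $\Gamma=0$, then $D=Q=0$. Otherwise $\beta=2\chi/\Gamma$ is admissible, and $v-\beta g$ is a constant plus $D^2\bar h^2$. Hence $Q\le D^2$.

For the first claim, let $k=32l^2+1\le N$. We may assume $D\ge32Mk^se_n$. We show that $\bar h$ varies by at most $1/8$ on each bin. The function $u=D\bar h$ has range $[0,D]$ and H\"older constant at most $\|\theta^\perp\|_2\le M$. Place the bin inside a subinterval of $[0,1]$ of length $k/N$. On that interval a Taylor polynomial $P$ of degree $l$ satisfies $|u-P|\le M(k/N)^s\le D/32$, so $|P-D/2|\le D$. Markov's inequality for polynomials gives $|P'|\le2l^2DN/k\le DN/16$. Thus $u$ varies by at most $D/16+2D/32=D/8$ on the bin.

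By \eqref{vg}, for every $\beta$ the function $v-\beta g$ is a constant plus $D^2(\bar h-y)^2$ for some $y\in\R$. Replacing $\bar h$ by $1-\bar h$ if necessary, assume $y\le1/2$. On a bin where $\bar h$ reaches $1$, we have $(\bar h-y)^2\ge(7/8-y)^2$. By continuity, $\bar h$ reaches $1/2$ on some bin, and there $(\bar h-y)^2\le(5/8-y)^2$. The difference is $(3/2-2y)/4\ge1/8$. Hence $Q\ge D^2/8$.
\end{proof}

\subsection{Construction of the Band}

Let $\varphi_{I0}=1,\varphi_{I1},\dots,\varphi_{Il}$ be the Legendre polynomials on $I$, orthonormal for $\langle\cdot\rangle_I$. They are bounded by $C$. Consider the variables
\[
\hat\theta(\X)^2,\qquad\frac{N\one\{T\in I\}Y^2}{p(T|\X)},\qquad\frac{N\one\{T\in I\}\varphi_{Ij}(T)\hat\theta(\X)Y}{p(T|\X)} .
\]
By \eqref{indep}, their means are $\kappa$, $\langle v+\kappa g^2\rangle_I$ and $\kappa\langle\varphi_{Ij}g\rangle_I$. These means lie in $[-M^2,M^2]$, and the variances are at most $CN$.

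For a variable with variance $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{\log n/n}$ with probability at least $1-n^{-2}$ \citep[Theorem 2]{lugosi}. Estimate each mean in this way and clip the result to $[-M^2,M^2]$, or to $[M^{-2},M^2]$ in the case of $\kappa$. For large $n$ there are at most $n$ means. So all errors are at most $Ce_n^2$ on an event $\mathcal E$ of probability at least $1-1/n$.

Dividing by $\hat\kappa$ gives estimates $\hat c_{Ij}$ of $c_{Ij}=\langle\varphi_{Ij}g\rangle_I$. Put $\hat g=\sum_j\hat c_{Ij}\varphi_{Ij}$ on $I$. Let $\hat v_I$ be the estimate of $\langle v+\kappa g^2\rangle_I$ minus $\hat\kappa\sum_j\hat c_{Ij}^2$. Define $\hat Q$ in the same way as $Q$, with $\hat v_I-\beta\hat c_{I0}$ in place of $\langle v-\beta g\rangle_I$.

The function $g$ has H\"older constant at most $M^2$. Its polynomial projection on $I$ is therefore uniformly within $Ce_n$ of $g$. By Pythagoras, $0\le\langle g^2\rangle_I-\sum_jc_{Ij}^2\le Ce_n^2$. Consequently, on $\mathcal E$,
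\[
\|\hat g-g\|_\infty\le C_1e_n,\qquad|\hat Q-Q|\le C_1e_n^2 .
\]
By Lemma \ref{lem:Q}, we can choose $C_2$ so that $\hat D^2=8\hat Q+C_2e_n^2\ge D^2$ on $\mathcal E$. Both constants depend only on $s$ and $M$. The band is
\[
\hat\theta(\Xn)\{\hat g(t')-\hat g(t)\}\ \pm\ \Big\{\sqrt{2/\alpha}\,\hat D+2C_1e_n|\hat\theta(\Xn)|\Big\}.
\]

Chebyshev's inequality gives $|\theta^\perp(\Xn)|\osc h\le\sqrt{2/\alpha}\,D$ with probability at least $1-\alpha/2$. By \eqref{decomp}, simultaneous coverage fails with probability at most $\alpha/2+1/n\le\alpha$.

On $\mathcal H(\delta)$, Lemma \ref{lem:Q} gives $\hat D\le C(\delta+e_n)$ on $\mathcal E$. Off $\mathcal E$, clipping gives $\hat D\le C$. The expected width is thus at most $C(\delta+e_n)$.

\subsection{Lower Bound}

Let the noise be independent $\mathcal N(0,1)$, and let the latent variable $\xi$ be uniform on $[-1,1]$.

\paragraph{The term $\delta$.} Take $f=0$, $h(t)=t$ and $\theta=\{\hat\theta+\delta\xi/(2M)\}/(2M)$. The perturbation of $\hat\theta$ has norm at most $\|\hat\theta\|_2/2$, so the corresponding class lies in $\mathcal H(\delta)$. Given the observables, the target is uniform on an interval of length $\delta/(2M^2)$. By \eqref{key} and Lemma \ref{lem:latent}, the worst-case length is at least $(1-\alpha)\delta/(2M^2)$.

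\paragraph{The term $e_n$.} Let $\tau=c_0e_n$ for a small $c_0>0$. Let $P_0$ be the latent model with $h=0$, $\theta=\hat\theta$ and $f=\tau\xi$. Its class lies in $\mathcal H(0)$.

Fix a smooth function $u:\R\to[-1,1]$ that equals $-1$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $j=1,\dots,N$, let $P_j$ be the latent model with
\[
f=0,\qquad\theta=\xi,\qquad h_j(t)=\tau u(Nt-j+1).
\]
For small $c_0$, its class lies in $\mathcal H$. Under every $P_j$, the target is uniform on $[-2\tau,2\tau]$.

Write the likelihood ratio of one observation under $P_j$ against $P_0$ as $1+z_j$. Since $\xi$ is symmetric, $z_j$ vanishes unless $T$ lies in the $j$-th bin. Thus $\E_0z_j=0$, and $z_jz_{j'}=0$ for $j\ne j'$.

For $|w|\le1$, the density of $w\xi+\varepsilon$ relative to $\mathcal N(0,1)$ is $\E[\cosh(w\xi y)\exp(-w^2\xi^2/2)]$. It is at least $\exp(-1/2)$ and differs from $1$ by at most $Cw^2\exp(2|y|)$. Each bin has probability at most $M/N$, so $\E_0z_j^2\le C\tau^4/N$. The chi-square divergence of the mixture $N^{-1}\sum_jP_j$ from $P_0$, for the whole sample, is therefore
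\[
\frac1{N^2}\sum_{j=1}^N\big\{(1+\E_0z_j^2)^n-1\big\}\le\frac1N\exp\big(Cc_0^4nN^{-4s-1}\big)\le\frac{n^{Cc_0^4}}N .
\]
This tends to zero when $Cc_0^4<1/(4s+1)$. By \eqref{key}, the length under $P_0$ is at least $4\tau(1-\alpha-o(1))$. Lemma \ref{lem:latent} completes the proof. \qed

\section{Proof of Theorem \ref{thm:obs}}\label{app:obs}

\paragraph{Upper bound.} Put $\Delta=(\rho-\hat\rho)(\X)$ and $b=B/M$, and consider the observable variable
\[
W=(Z^2-1)\cosh(R/M).
\]
By Cauchy--Schwarz, $\E W^2\le C_0$ on $\mathcal O$, for a known constant $C_0$.

Given $(\X,\varepsilon)$, we have $Z=\Delta+\eta$, and $R/M$ is affine in $\eta$ with slope $b$. Gaussian integration by parts gives $\E[\eta F(\eta)]=\E F'(\eta)$ and $\E[(\eta^2-1)F(\eta)]=\E F''(\eta)$. Hence
\[
\E W=\E\big[(\Delta^2+b^2)\cosh(R/M)+2\Delta b\sinh(R/M)\big].
\]
Minimizing over $\Delta$ shows that the integrand is at least $b^2/\cosh(R/M)$. It is also at most $2(\Delta^2+b^2)\cosh(R/M)$. Two applications of Cauchy--Schwarz give
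\begin{equation}\label{stein}
(\E|B|)^2\le M^3\,\E W,\qquad\E W\le C(\|B\|_4^2+\|\Delta\|_4^2).
\end{equation}

Let $\bar W$ be the sample mean of $W$, and use the interval
\[
\hat\theta(\Xn)\pm\frac{2M^{3/2}}\alpha\Big(\bar W+\sqrt{2C_0/(\alpha n)}\Big)_+^{1/2}.
\]
By Chebyshev's inequality and \eqref{stein}, its radius is at least $2\E|B|/\alpha$ with probability at least $1-\alpha/2$. Markov's inequality for $|\tilde B|$ then gives honesty. Jensen's inequality and \eqref{stein} bound the length by $C(\delta+\delta'+n^{-1/4})$.

\paragraph{Lower bound.} Use $z=(a,B,\Delta)$ with $\theta=\hat\theta+B$, $\rho=\hat\rho+\Delta$ and $f=\hat f-B\hat\rho+a$. Then $Z=\Delta+\eta$ and $R=a+BZ+\varepsilon$. In every model below, $R$ and $Z$ are mixtures of centered Gaussians with variance at most $2$, so the corresponding classes lie in $\mathcal O$.

The terms $\delta$ and $n^{-1/4}$ follow as in Theorem \ref{thm:lower}(a), with $a=\Delta=0$ and with $Z$ in place of $T$.

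For the term $\delta'>0$, put $\tau=\delta'/2$. Under $P_0$, let $B=0$, and let $\Delta\sim\mathcal N(0,\tau^2)$ and $a\sim\mathcal N(0,1)$ be independent. Its class lies in $\mathcal O(0,\delta')$. For $|y|\le\tau/2$, consider the alternative with the same law of $\Delta$ and
\[
B=y,\qquad a=-y(1+\tau^{-2})\Delta+\zeta,\qquad\zeta\sim\mathcal N\big(0,1-y^2(1+\tau^{-2})\big),
\]
where $\zeta$ is independent of $\Delta$. Then $R=y\eta-y\tau^{-2}\Delta+\zeta+\varepsilon$ has variance $2$ and is uncorrelated with $Z$. The pair $(R,Z)$ is Gaussian and independent of $\X$, so the observables have exactly the law $P_0$. By \eqref{key}, $\phi(y)\ge1-\alpha$ for all $|y|\le\tau/2$. The length under $P_0$ is thus at least $(1-\alpha)\tau$, and Lemma \ref{lem:latent} completes the proof. \qed

\section{Proof of Theorem \ref{thm:basis}}\label{app:basis}

Write $v_\Sigma(t)=\bar{\bm h}(t)^\top\Sigma\,\bar{\bm h}(t)$. The Gram matrix of $\bar{\bm h}(T)$ is positive definite, so $\operatorname{tr}\Sigma\le C\,\E v_\Sigma(T)$ for $\Sigma\succeq0$. The feasible sets defining $\omega$ are therefore compact, and $\omega(e)\to\omega(0)$ as $e\to0$. The constraints are jointly convex in $(\Sigma,e)$, so $\omega$ is concave and nondecreasing. In particular, $\omega(ke)\le k\omega(e)$ for $k\ge1$.

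(a) Let $\Sigma$ be the second-moment matrix of $(A,\bm B)$. Then $\E[R^2\mid T]=v_\Sigma(T)$ and $\operatorname{tr}\Sigma\le C$. Put $e=\|v_\Sigma(T)-\E R^2\|_2$. We have $e\le\|v_\Sigma(T)-\E A^2\|_2\le C\delta$. Adding $M^2-\E R^2\ge0$ to $\Sigma_{00}$ and dividing by $M^2$ gives a matrix that is feasible for $\omega(e)$. Hence $\delta\le M\omega(e)$.

Let $u_1,u_2,\dots$ be an orthonormal basis for the span of the centered products of two coordinates of $\bar{\bm h}(T)$. These finitely many functions are bounded, and $e$ is the Euclidean norm of the vector $(\E[R^2u_l(T)])_l$. Its empirical version $\hat e$ satisfies $\E(\hat e-e)^2\le C/n$.

Take the ball centered at $\hat{\bm\theta}(\Xn)$ with radius $M\sqrt{2/\alpha}\,\omega(\hat e+C/\sqrt n)$. For large $C$ it is honest, by two applications of Chebyshev's inequality. By concavity, its expected radius is at most $C\omega(\delta+n^{-1/2})$.

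For the lower bound, let $\Sigma$ attain $\omega(c_0/\sqrt n)$ with $c_0\le1$, and take the latent model $(a,\bm B)\sim\mathcal N(0,\Sigma)$. Given $T$, the residual is $\mathcal N(0,1+v_\Sigma(T))$. Thus $\E R^4\le27$, and the corresponding class lies in $\mathcal V$. The Kullback--Leibler divergence from $\mathcal N(0,2)$ is at most $C(v_\Sigma(T)-1)^2$. By Pinsker's inequality, $\TV\le(1-\alpha)/2$ for small $c_0$. Some coordinate of $\bm B$ has standard deviation at least $c_0\omega(n^{-1/2})/\sqrt J$. Now apply \eqref{key} to the projection of the ball on that coordinate.

(b) We have $\omega(0)>0$ exactly when $v_\Sigma(T)=1$ almost surely for some $\Sigma\succeq0$ with a nonzero lower-right block. Factor $\Sigma=(\bm z,F)^\top(\bm z,F)$. The condition becomes $|F\bm h(T)+\bm z|=1$ almost surely with $F\ne0$.

(c) Every nonnegative polynomial of degree at most $2J$ is a sum of squares, and so equals $v_\Sigma$ for some $\Sigma\succeq0$.

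Suppose that $T$ has at most $2J$ support points. Let $P$ be a monic polynomial of degree $2J$ that vanishes on them. For small $\kappa>0$, the polynomial $1+\kappa P$ is nonnegative, and its matrix has $\Sigma_{JJ}=\kappa$. Hence $\omega(0)>0$.

Suppose instead that $T$ has at least $2J+1$ support points, and put $y=e^{1/(2J)}$ for $0<e\le1$. The polynomial $1+(yt)^{2J}-(yt)^2$ is nonnegative. So $1+(yt)^{2J}$ equals $v_\Sigma$ for a matrix with $\Sigma_{11}\ge y^2$. This gives $\omega(Ce)\ge y$, and hence $\omega(e)\ge y/C$.

Conversely, $\|\cdot\|_2$ is now a norm on polynomials of degree at most $2J$. If $\|v_\Sigma(T)-1\|_2\le e$, then the coefficients of $v_\Sigma-1$ are $O(e)$. Thus $v_\Sigma(u/y)\le C$ for $|u|\le1$. Integrate over $u\in[-1,1]$, where the monomials have a positive definite Gram matrix. This yields $\sum_j\Sigma_{jj}y^{-2j}\le C$, and so $\omega(e)\le Cy$. \qed

\end{document}
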